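# UNIFORM AND EXACT ORDERS OF CONVERGENCE IN THE COMMUTATIVE DIAGRAM OF NEUMANN BOUNDARY OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a steady heat conduction problem in a Lipschitz polytope, controlled by the heat flux on a portion $\Gamma_2$ of the boundary. The remaining portion $\Gamma_1$ carries either a Dirichlet condition (problem $(P)$) or a Robin condition with coefficient $\alpha$ (problem $(P_\alpha)$). Tarzia showed that these problems and their linear finite element approximations $(P_h)$, $(P_{h\alpha})$ form a commutative diagram as $h\to0$ and $\alpha\to\infty$. His error estimates concern only the limit $h\to0$, for fixed $\alpha$ and a large control cost.

We estimate all the arrows jointly in $h$ and $\alpha$, for every positive control cost. In any dimension, the limit $h\to0$ is uniform in $\alpha\ge1$, and on quasi-uniform meshes the limit $\alpha\to\infty$ is uniform in $h$. We then take a polygon with quasi-uniform meshes in which the largest angle $\omega$ between $\Gamma_1$ and $\Gamma_2$ is at least $\pi$, and we assume that the leading singularity of the optimal adjoint state is present. We find the exact order of the error in the optimal control on the four sides of the diagram, on one of them after taking the supremum over $\alpha$. If $\omega=\pi$, the diagonal has exact order $h|\log h|^{1/2}+\alpha^{-1}(\log\alpha)^{3/2}$. If $\omega>\pi$ and the other angles between $\Gamma_1$ and $\Gamma_2$ are less than $\pi$, we also find the exact order of the diagonal. In that case a coefficient $\alpha_h\asymp1/h$, independent of the data, improves the order $h^{\pi/\omega}$ of $(P_h)$ to the best possible order $h^{1/2+\pi/(2\omega)}$.

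## I. Introduction

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected Lipschitz polytope. Its boundary $\Gamma$ is divided into two nonempty, disjoint, relatively open portions $\Gamma_1,\Gamma_2$, whose closures are finite unions of $(n-1)$-simplices and cover $\Gamma$. We put
$$H=L^2(\Omega),\quad V=H^1(\Omega),\quad Q=L^2(\Gamma_2),\quad V_0=\{v\in V: v|_{\Gamma_1}=0\},$$
$$a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx,\qquad a_\alpha(u,v)=a(u,v)+\alpha(u,v)_{\Gamma_1},\qquad \alpha\ge1,$$
where $(\cdot,\cdot)_{\Gamma_1}$ is the inner product of $L^2(\Gamma_1)$. The data are $g,z_d\in H$, a constant $b$ and a number $M>0$. For a control $q\in Q$, the Dirichlet and Robin states are defined by
$$u\in b+V_0,\qquad a(u,v)=(g,v)_H-(q,v)_Q\quad\forall v\in V_0,\tag{1}$$
$$u\in V,\qquad a_\alpha(u,v)=(g,v)_H-(q,v)_Q+\alpha(b,v)_{\Gamma_1}\quad\forall v\in V.\tag{2}$$
Problems $(P)$ and $(P_\alpha)$ consist in minimizing
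$$\tfrac12\|u-z_d\|_H^2+\tfrac M2\|q\|_Q^2\tag{3}$$
over $Q$, subject to (1) and (2) respectively.

We take a shape-regular family of conforming simplicial meshes of size $h\le1$ in which $\overline{\Gamma}_1$ is a union of faces. Let $V_h$ be the space of continuous piecewise linear functions and $V_{0h}=V_h\cap V_0$. Replacing $V_0,V$ by $V_{0h},V_h$ gives problems $(P_h)$ and $(P_{h\alpha})$. If $i$ is one of the four problems, we write $J_i$ for its cost functional and $q_i,u_i,p_i$ for its optimal control, state and adjoint state. From now on $q,u,p$ denote those of $(P)$. The value $h=0$ stands for the continuous problems. We set
$$d(i,j)=\|q_i-q_j\|_Q+\|u_i-u_j\|_V+\|p_i-p_j\|_V .$$
The notation $A\lesssim B$ means $A\le CB$ with $C$ independent of $h$ and $\alpha$, and $A\asymp B$ means $A\lesssim B\lesssim A$.

The convergence of $(P_\alpha)$ to $(P)$ was proved in [10]. Tarzia [21] obtained the commutative diagram of the four problems. He also gave estimates of order $h^{r-1}$ as $h\to0$, for fixed $\alpha$, when $M$ is large and the states belong to $H^r(\Omega)$. The diagonal limit was proved, without a rate, for distributed controls in [22] and for simultaneous distributed and boundary controls in [5]. The estimates of [5] still require large control costs and have constants depending on $\alpha$. Rates in both parameters are given in [4] for finite differences, constant controls and explicit solutions on a rectangle.

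For the continuous state equation in the plane, with $\Gamma_1$ and $\Gamma_2$ meeting at the angle $\pi$, Costabel and Dauge [7] gave the full expansion in $1/\alpha$, including logarithmic terms; see also [11]. The Robin condition as a penalty is studied in [1, 2] for finite elements and in [3, 6] for Dirichlet controls. A modified scheme which is robust in the Robin coefficient is analysed in [18]. For Neumann controls without mixed conditions, see [19] and its references.

The goal of this paper is to determine how the arrows of the diagram depend on both parameters at once. For $n=2$ we call the points of $\overline\Gamma_1\cap\overline\Gamma_2$ *junctions*, and we let $\omega$ be the largest interior angle at a junction. We put
$$\mu=\frac{\pi}{2\omega},\qquad \delta=\max(h,1/\alpha),\qquad L(\delta)=\log(e/\delta),$$
$$\Theta(h)=\begin{cases}h\,L(h)^{1/2},&\omega=\pi,\\ h^{2\mu},&\omega>\pi,\end{cases}\qquad \Psi(h,\alpha)=\begin{cases}\alpha^{-1}L(\delta)^{3/2},&\omega=\pi,\\ \alpha^{-1}\delta^{2\mu-1},&\omega>\pi.\end{cases}\tag{4}$$
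The main result is the following.

*Let $M>0$ be arbitrary.*

*(a) (Theorem 8.) In any dimension, $d(P_{h\alpha},P_\alpha)\to0$ as $h\to0$, uniformly in $\alpha\ge1$. On quasi-uniform meshes, $d(P_{h\alpha},P_h)\to0$ as $\alpha\to\infty$, uniformly in $h$. If $u,p\in H^r(\Omega)$ with $1<r<3/2$, these uniform limits have rates $h^{r-1}$ and $\alpha^{1-r}$.*

*(b) (Theorem 9.) Let $n=2$, $\omega\ge\pi$, and let the meshes be quasi-uniform. Suppose that the leading singularity of $p$ is present (condition (10) below, which holds for generic $z_d$). Then, for small $\delta$, the distances in $Q$ between the optimal controls have the exact orders*
$$\begin{array}{ccc}
(P_{h\alpha})&\xrightarrow{\qquad\Psi(h,\alpha)\qquad}&(P_h)\\[4pt]
{\scriptstyle\Theta(h)}\Big\downarrow&\searrow&\Big\downarrow{\scriptstyle\Theta(h)}\\[4pt]
(P_\alpha)&\xrightarrow{\qquad\Psi(0,\alpha)\qquad}&(P)
\end{array}$$
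*where on the left arrow the supremum over $\alpha\ge1$ is taken.*

*(c) (Theorems 10 and 11.) Under the hypotheses of (b), if $\omega=\pi$, then*
$$\|q_{h\alpha}-q\|_Q\asymp h|\log h|^{1/2}+\alpha^{-1}(\log\alpha)^{3/2}.$$
*If instead $\omega>\pi$ and all the other junctions have angles less than $\pi$, there is $\alpha_h\asymp1/h$, independent of $g,z_d,b,M$, such that*
$$\|q_{h\alpha}-q\|_Q\asymp\Big|\frac1\alpha-\frac1{\alpha_h}\Big|\,\delta^{2\mu-1}+h^{\mu+1/2}.$$

In the last case, the discrete Robin problem with $\alpha=\alpha_h$ approximates the Dirichlet control $q$ to a higher order than the discrete Dirichlet problem does.

Several ideas are borrowed. The removal of the restriction on $M$ is the usual convexity argument for variational discretization [14]. Lower bounds for corner pollution through the energy error go back to Wahlbin [23]. Removing pollution by making the energy defect of the singular function vanish is the principle of energy correction [24, 9], applied to Dirichlet controls in [17]. Those methods modify the stiffness matrix near the corner, whereas here the correction is made by the coefficient $\alpha$ already present in $(P_{h\alpha})$. To our knowledge, the joint two-sided estimates and the cancellation on the diagonal are new.

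Section II describes the heat flux through $\Gamma_1$, and Section III gives the properties of the discretization. Parts (a), (b) and (c) are proved in Sections IV, V and VI. Section VII treats the optimal costs.

## II. A Complement to the Continuous Problems: the Heat Flux through $\Gamma_1$

Subtracting $b$ from the states and from $z_d$, we may assume $b=0$. We write $\|\cdot\|_r$ for the norm of $H^r(\Omega)$ and $|v|_\alpha=a_\alpha(v,v)^{1/2}$, so that $\|v\|_V\lesssim|v|_\alpha$.

For $F=(f,\varphi)\in X=H\times Q$, let $\langle F,v\rangle=(f,v)_H+(\varphi,v)_Q$. Let $SF\in V_0$ and $S_\alpha F\in V$ be the solutions of the Dirichlet and Robin problems with this right-hand side. For $\psi\in V'$, define $R_\alpha\psi\in V$ by $a_\alpha(R_\alpha\psi,v)=\langle\psi,v\rangle$ for all $v\in V$. We write $S^1,R^1$ for $S_\alpha,R_\alpha$ with $\alpha=1$.

The *flux* $\sigma(F)\in V'$ is defined by
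$$\langle\sigma(F),v\rangle=\langle F,v\rangle-a(SF,v).$$
It vanishes on $V_0$, and
$$S_\alpha F-SF=R_\alpha\sigma(F),\qquad \rho_\alpha(F):=|S_\alpha F-SF|_\alpha=\sup_{v\in V}\frac{\langle\sigma(F),v\rangle}{|v|_\alpha}.\tag{5}$$

We use the following regularity theorem [15, 16]. If $w\in V$, $\Delta w\in H$ and $\partial_nw\in H^\nu(\Gamma)$, then
$$\|w\|_{3/2+\nu}\lesssim\|w\|_V+\|\Delta w\|_H+\|\partial_nw\|_{H^\nu(\Gamma)}\tag{6}$$
for $\nu=0$. On a polygon, (6) also holds for all sufficiently small $\nu>0$ [8].

### II.1 Arbitrary dimension

**Lemma 1.** *(i) $\rho_\alpha(F)$ is nonincreasing in $\alpha$, and $\alpha^{1/2}\rho_\alpha(F)$ is nondecreasing.*

*(ii) $\rho_\alpha(F)\to0$ as $\alpha\to\infty$. If $SF\in H^r(\Omega)$ with $1<r<3/2$, then $\rho_\alpha(F)\lesssim\alpha^{1-r}(\|SF\|_r+\|F\|_X)$.*

**Proof.** Part (i) follows from (5), since $|v|_\alpha$ increases and $\alpha^{-1/2}|v|_\alpha$ decreases with $\alpha$.

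For (ii), let $\epsilon=1/\alpha$, $\Omega_\epsilon=\{x\in\Omega:\operatorname{dist}(x,\Gamma_1)<\epsilon\}$ and $\xi=(1-\alpha\operatorname{dist}(\cdot,\Gamma_1))_+$. For $x\in\overline\Gamma_1$, the set $\Gamma_1\cap B(x,\epsilon)$ has measure $\gtrsim\epsilon^{n-1}$. Apply the scaled Poincaré and trace inequalities in $\Omega\cap B(x,C\epsilon)$, and sum over a maximal $\epsilon$-separated set of such points. This gives
$$\alpha\|v\|_{L^2(\Omega_\epsilon)}+\alpha^{1/2}\|\xi v\|_{L^2(\Gamma)}\lesssim|v|_\alpha .$$
In particular $\|\nabla(\xi v)\|_H\lesssim|v|_\alpha$. Since $\langle\sigma(F),v\rangle=\langle\sigma(F),\xi v\rangle$, we obtain
$$\rho_\alpha(F)\lesssim\alpha^{-1/2}\|F\|_X+\|\nabla SF\|_{L^2(\Omega_\epsilon)}.$$
The right-hand side tends to zero. The rate follows from Hardy's inequality $\|\operatorname{dist}(\cdot,\Gamma)^{1-r}w\|_H\lesssim\|w\|_{r-1}$, valid for $0<r-1<1/2$ [12, §1.4.4]. □

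### II.2 The plane case

Let $n=2$. Denote the junctions by $x_k$ and their angles by $\omega_k$. Put $\mu_k=\pi/(2\omega_k)>1/4$ and
$$I=\{k:\mu_k\le1/2\},\qquad I_0=\{k:\mu_k=\mu\}.$$
Fix $t_0\le1/3$ such that the sets $\Omega\cap B(x_k,3t_0)$ are disjoint sectors. In each we use polar coordinates $(t,\theta)$, with $\theta=0$ on $\Gamma_1$ and $\theta=\omega_k$ on $\Gamma_2$. For $\varphi\in Q$, let $\varphi_k(t)$ be its restriction to the segment $\{\theta=\omega_k,\ t<t_0\}$, extended by zero.

Fix a smooth function $\chi(t)\in[0,1]$, equal to $1$ for $t\le t_0$ and to $0$ for $t\ge2t_0$. Define
$$Y_k=\chi(t)\,t^{\mu_k}\sin\mu_k\theta,\qquad Z_k=(-\Delta Y_k,0)\in X.$$
Then $SZ_k=Y_k$, and $\sigma(Z_k)=\mu_k\chi t^{\mu_k-1}$ on the side $\theta=0$.

By the theory of corner singularities [8, 12], there is $s\in(0,1/4)$ such that (6) holds for $\nu=s$ and every $f\in H$ has a unique decomposition
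$$S(f,0)=\sum_{k\in I}\kappa_k(f)Y_k+w,\qquad \sum_{k\in I}|\kappa_k(f)|+\|w\|_{3/2+s}\lesssim\|f\|_H.\tag{7}$$
(All the other singular exponents exceed $1/2$.) We recall that piecewise $H^s$ functions on $\Gamma$ belong to $H^s(\Gamma)$, and that $V$ has traces in $L^5(\Gamma)$.

**Lemma 2.** *For $F=(f,\varphi)\in X$ we have*
$$\sigma(F)=\sigma^*(F)+\sum_{k\in I}y_k,\qquad y_k(t)=\mu_k\chi(t)\,c_k(F;t)\,t^{\mu_k-1},\tag{8}$$
*where $y_k$ lives on the side $\theta=0$ at $x_k$ and*
$$c_k(F;t)=c_k^0(F)+\frac2\pi\begin{cases}\int_0^\infty\varphi_k(\tau)\tau^{-\mu_k}d\tau,&\mu_k<1/2,\\[3pt] \int_t^\infty\varphi_k(\tau)\tau^{-1/2}d\tau,&\mu_k=1/2.\end{cases}\tag{9}$$
*The maps $\sigma^*$ and $c_k^0$ are linear, $c_k^0(f,0)=\kappa_k(f)$, and*
$$\|\sigma^*(f,0)\|_{H^s(\Gamma_1)}\lesssim\|f\|_H,\qquad\|\sigma^*(0,\varphi)\|_{\Gamma_1}\lesssim\|\varphi\|_Q,\qquad|c_k^0(F)|\lesssim\|f\|_H+\|\varphi\|_{L^{5/4}}.$$

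**Proof.** By linearity it is enough to treat three cases.

(i) If $\varphi=0$, use (7) and take $\sigma^*=-\partial_nw$.

(ii) Let $f=0$ and $\varphi_k=0$ for every junction. Choose a smooth function $\xi$ which vanishes near $\overline\Gamma_1$, equals $1$ on $\Gamma_2$ outside the segments $t<t_0$, and satisfies $\partial_n\xi=0$ on $\Gamma$. It suffices to let $\xi$ depend only on the tangential variable near these segments. Put $z=S^1(0,\varphi)$ and $f'=-2\nabla\xi\cdot\nabla z-z\Delta\xi$. Then $\xi z=S(f',\varphi)$ has zero flux, so $\sigma(0,\varphi)=-\sigma(f',0)$. Since $\|f'\|_H\lesssim\|z\|_V\lesssim\|\varphi\|_{L^{5/4}}$, case (i) applies.

(iii) Let $f=0$ and $\varphi=\varphi_k$ for one junction. By density we may assume $\varphi_k\in C_c^\infty(0,t_0)$. The map $z=t^{\mu_k}e^{\mathrm i\mu_k\theta}$ sends the infinite sector to a quadrant. Hence
$$U=\frac1\pi\int_0^{t_0}\varphi_k(\tau)\log\left|\frac{z+\mathrm i\tau^{\mu_k}}{z-\mathrm i\tau^{\mu_k}}\right|d\tau$$
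is harmonic in the sector, vanishes for $\theta=0$, and has normal derivative $\varphi_k$ for $\theta=\omega_k$. It has finite energy, and $\int|\nabla U|^2=\int\varphi_kU$ gives $\|\nabla U\|_{L^2}\lesssim\|\varphi\|_{L^{5/4}}$.

Therefore $\chi U=S(f',\varphi)$ with $f'=-2\nabla\chi\cdot\nabla U-U\Delta\chi$ and $\|f'\|_H\lesssim\|\varphi\|_{L^{5/4}}$. Differentiating $U$ at $\theta=0$ gives
$$\sigma(0,\varphi)=-\sigma(f',0)+\frac{2\mu_k}\pi\chi(t)\int_0^{t_0}\mathcal K(t,\tau)\varphi_k(\tau)\,d\tau,\qquad\mathcal K(t,\tau)=\frac{t^{\mu_k-1}\tau^{\mu_k}}{t^{2\mu_k}+\tau^{2\mu_k}}.$$
Let $\mathcal K_0$ be $0$ if $\mu_k>1/2$, $\ (t\tau)^{-1/2}\mathbf 1_{\tau>t}$ if $\mu_k=1/2$, and $t^{\mu_k-1}\tau^{-\mu_k}$ if $\mu_k<1/2$. This kernel produces the integrals in (9).

The difference $\mathcal K-\mathcal K_0$ is homogeneous of degree $-1$, and $\int_0^\infty|(\mathcal K-\mathcal K_0)(1,\tau)|\tau^{-1/2}d\tau<\infty$. For $\mu_k<1/2$ the integrand is $\tau^{-\mu_k-1/2}/(1+\tau^{2\mu_k})$, and we use $3\mu_k>1/2$. Such a kernel defines a bounded operator on $L^2(0,\infty)$ [13, Theorem 319], so its contribution goes into $\sigma^*$. □

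When $\omega\ge\pi$, our lower bounds will use the condition
$$\kappa:=\big(\kappa_k(u-z_d)\big)_{k\in I_0}\ne0,\tag{10}$$
which says that the leading singularity of $p$ is present.

**Remark 1.** The vector $\kappa$ is a continuous affine function of $z_d$, and it is not identically zero. Indeed, for $k\in I_0$ take $q=Y_k/M$, $u=S(g,-q)$ and $z_d=u+\Delta Y_k$. These satisfy the optimality system (16) below with $p=Y_k$. So, for given $g,b,M$, condition (10) holds for all $z_d$ outside a proper closed affine subspace of $H$.

We now smooth the flux at an arbitrary scale $\delta\in(0,1]$. Put $\chi_\delta(t)=\chi(t/\delta)$ and $\bar y_k=\int\chi_\delta y_k\,dt\big/\int\chi_\delta\,dt$, and define
$$W_\delta(F)=\sum_{k\in I}\big((1-\chi_\delta)y_k+\chi_\delta\bar y_k\big),\qquad\sigma^0_\delta(F)=\sum_{k\in I}\chi_\delta(y_k-\bar y_k),$$
$$N_\delta(F)=\delta^s\|f\|_H+\|\varphi\|_Q+\sum_{k\in I}\delta^{\mu_k-1/2}|c_k(F;\delta)|.$$
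We extend $W_\delta(F)$ to $\Omega$ as a radial function in each sector. Then $\sigma=\sigma^*+W_\delta+\sigma_\delta^0$ on $\Gamma_1$.

**Lemma 3.** *With $N=N_\delta(F)$ and constants independent of $\delta$, we have*
$$|\langle\sigma_\delta^0(F),v\rangle|\lesssim\delta^{1/2}N\|\nabla v\|_H,\qquad\|W_\delta(F)\|_V\lesssim\delta^{-1/2}N,\qquad\|W_\delta(F)\|_{H^s(\Gamma_1)}\lesssim\delta^{-s}N.$$

**Proof.** By (9), $|c_k(F;t)-c_k(F;\delta)|\lesssim|\log(t/\delta)|^{1/2}\|\varphi\|_Q$ if $\mu_k=1/2$, and $c_k$ is constant otherwise. Hence
$$|y_k(t)|\lesssim N\delta^{-1/2}(t/\delta)^{\mu_k-1}(1+|\log(t/\delta)|)^{1/2},\qquad|\bar y_k|\lesssim N\delta^{-1/2}.$$
Since $\mu_k>1/4$, each term of $\sigma_\delta^0$ has $L^{5/4}$ norm $\lesssim N\delta^{3/10}$. It also has mean zero. By scaling, the trace of $v$ on $(0,2t_0\delta)$ differs from a constant by $\lesssim\delta^{1/5}\|\nabla v\|_H$ in $L^5$. This gives the first estimate.

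In the $k$-th sector we have
$$|W_\delta|+(t+\delta)|\partial_tW_\delta|\lesssim N(t+\delta)^{-1/2}\log^{1/2}(2+t/\delta)+|\varphi_k(t)|,$$
and the last term is not needed for $|W_\delta|$ alone. Integration with respect to $t\,dt$ gives the second estimate.

Finally, use a smooth partition of unity to split $W_\delta$ into pieces $W^j$, $j\ge0$, supported where $t+\delta\asymp2^j\delta$. They satisfy $\|W^j\|_{\Gamma_1}+2^j\delta\|\partial_tW^j\|_{\Gamma_1}\lesssim(1+j)^{1/2}N$. By interpolation, $\|W^j\|_{H^s(\Gamma_1)}\lesssim(2^j\delta)^{-s}(1+j)^{1/2}N$, and we sum over $j$. □

## III. Discretization by the Finite Element Method and Properties

Let $\Pi_h:V\to V_h$ be the Scott–Zhang projection [20], with the nodes of $\overline\Gamma_1$ assigned to faces in $\overline\Gamma_1$. It maps $V_0$ into $V_{0h}$. For $1\le r\le2$ and $0\le\nu\le1/2$,
$$\|v-\Pi_hv\|_V+h^{-1/2}\|v-\Pi_hv\|_{\Gamma_1}\lesssim h^{r-1}\|v\|_r,\qquad\|v-\Pi_hv\|_{\Gamma_1}\lesssim h^\nu\|v\|_{H^\nu(\Gamma_1)}.\tag{11}$$

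Let $S_h$ and $S_{h\alpha}$ be the Galerkin counterparts of $S$ and $S_\alpha$. To each side of the diagram we attach an operator $D$ and the seminorm $E(F)=|DF|_\alpha$:

| $D$ | $S_\alpha-S$ | $S_{h\alpha}-S_h$ | $S-S_h$ | $S_\alpha-S_{h\alpha}$ |
|---|---|---|---|---|
| $E$ | $\rho_\alpha=\rho_{0\alpha}$ | $\rho_{h\alpha}$ | $e_h$ | $e_{h\alpha}$ |

The seminorm $e_h$ does not depend on $\alpha$, and $e_0=0$. The discrete flux is $\langle\sigma_h(F),v\rangle=\langle F,v\rangle-a(S_hF,v)$. It vanishes on $V_{0h}$, and
$$\rho_{h\alpha}(F)=\sup_{v\in V_h}\frac{\langle\sigma_h(F),v\rangle}{|v|_\alpha}.\tag{12}$$
Let $h_*$ be the smallest diameter of an element and $\beta=\min(\alpha,1/h_*)$. For quasi-uniform meshes we replace $h_*$ by $h$, so that $\beta=1/\delta$.

**Lemma 4.** *(i) On each side, $\|DF\|_V\lesssim E(F)\lesssim\|F\|_X$ and*
$$\langle F',DF\rangle=a_\alpha(DF',DF),\qquad|\langle F',DF\rangle|\le E(F')E(F).\tag{13}$$
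*Moreover,*
$$e_{h\alpha}(F)^2+\rho_{h\alpha}(F)^2=e_h(F)^2+\rho_\alpha(F)^2.\tag{14}$$

*(ii) Every $v\in V_h$ has the same trace on $\Gamma_1$ as some $\tilde v\in V_h$ with $|\tilde v|_\beta\lesssim(\beta/\alpha)^{1/2}|v|_\alpha$. Consequently $\rho_{h\alpha}\lesssim(\beta/\alpha)^{1/2}\rho_{h\beta}$.*

*(iii) If $\alpha\le1/h$, then $e_{h\alpha}(F)\lesssim h^{1/2}\big(\|F\|_X+\alpha^{1/2}\rho_\alpha(F)\big)$.*

**Proof.** (i) On each side, the second solution is the $a_\alpha$-orthogonal projection of the first onto a subspace. This gives the bounds and (13). By Pythagoras' theorem, both members of (14) equal $|S_\alpha F-S_hF|_\alpha^2$.

(ii) If $\beta=\alpha$, take $\tilde v=v$. Otherwise keep the nodal values on $\overline\Gamma_1$ and set the others to zero. By scaling, $\|\nabla\tilde v\|_H^2\lesssim h_*^{-1}\|v\|_{\Gamma_1}^2$. Hence $|\tilde v|_\beta^2\lesssim\beta\|v\|^2_{\Gamma_1}\le(\beta/\alpha)|v|_\alpha^2$. Now use (12).

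(iii) The normal derivative of $S_\alpha F$ is $\varphi$ on $\Gamma_2$ and $-\alpha S_\alpha F$ on $\Gamma_1$. Also $\|\alpha S_\alpha F\|_{\Gamma_1}\le\alpha^{1/2}\rho_\alpha(F)$. Apply (6) with $\nu=0$, and then (11). □

For a problem $i$ with solution operator $S_i$, put
$$F_i=(g,-q_i),\qquad G_i=(u_i-z_d,0),\qquad B_i\varphi=S_i(0,\varphi).\tag{15}$$
For $(P)$ we write $F_*,G_*$. The optimality system is [10, 21]
$$u_i=S_iF_i,\qquad p_i=S_iG_i,\qquad Mq_i=p_i|_{\Gamma_2}.\tag{16}$$
Since $J_i(q_i)\le J_i(0)$, the data $F_i,G_i$ are bounded in $X$, uniformly in $h$ and $\alpha$. If $n=2$, (16) shows that they are also bounded in $X_4=H\times L^4(\Gamma_2)$.

**Lemma 5.** *For any two problems $i,j$, let $D=S_i-S_j$ and*
$$\mathcal R(\varphi)=\langle(0,\varphi),DG_j\rangle+\langle(B_i\varphi,0),DF_j\rangle,\qquad\varphi\in Q.$$
*Then $\|q_i-q_j\|_Q\asymp\|\mathcal R\|_{Q'}$ and $d(i,j)\lesssim\|DF_j\|_V+\|DG_j\|_V$.*

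**Proof.** By (16),
$$u_i-u_j=DF_j-B_i(q_i-q_j),\qquad p_i-p_j=DG_j+S_i(u_i-u_j,0).$$
By symmetry, $(\varphi,S_i(f,0))_Q=(B_i\varphi,f)_H$. Therefore
$$M(q_i-q_j,\varphi)_Q+(B_i(q_i-q_j),B_i\varphi)_H=\mathcal R(\varphi).$$
The form on the left is uniformly bounded and has coercivity constant $M$. Both claims follow. □

In the rest of this section, $n=2$ and the meshes are quasi-uniform.

**Lemma 6.** *(i) For every $\delta\in[h,1]$ and every $\alpha\ge1$, we have $e_h(F)+e_{h\alpha}(F)\lesssim\delta^{1/2}N_\delta(F)$.*

*(ii) For $h\ge0$ and $\delta=\max(h,1/\alpha)$, we have*
$$\big|\alpha^{1/2}\rho_{h\alpha}(F)-\|W_\delta(F)\|_{\Gamma_1}\big|\lesssim N_\delta(F)+\|f\|_H.\tag{17}$$

**Proof.** Write $N=N_\delta(F)$ and $W=W_\delta(F)$.

(i) Let $\operatorname{dist}_\alpha$ denote the distance to $V_h$ in the norm $|\cdot|_\alpha$. We first show that
$$\operatorname{dist}_\alpha(R_\alpha\psi)\lesssim h^{1/2+\nu}\|\psi\|_{H^\nu(\Gamma_1)},\qquad\nu\in\{0,s\}.\tag{18}$$
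Put $z=R_\alpha\psi$. Testing with $z$ gives $\|\alpha z\|_{\Gamma_1}\le\|\psi\|_{\Gamma_1}$. If $\psi$ is the trace of a function in $V$, also called $\psi$, then $a_\alpha(\alpha z-\psi,v)=-a(\psi,v)$. Hence $\|\alpha z\|_V\lesssim\|\psi\|_V$. By interpolation, $\|\alpha z\|_{H^\nu(\Gamma_1)}\lesssim\|\psi\|_{H^\nu(\Gamma_1)}$.

The function $z$ is harmonic, with normal derivative $(\psi-\alpha z)\mathbf 1_{\Gamma_1}$. So (6) gives $\|z\|_{3/2+\nu}\lesssim\|\psi\|_{H^\nu(\Gamma_1)}$. Now (18) follows from (11), because
$$|z-\Pi_hz|_\alpha^2=\|\nabla(z-\Pi_hz)\|_H^2+\|\alpha z-\Pi_h(\alpha z)\|_{\Gamma_1}\|z-\Pi_hz\|_{\Gamma_1}.$$

Apply (18) with $\nu=s$ to $\sigma^*(f,0)+W$, and with $\nu=0$ to $\sigma^*(0,\varphi)$. Lemma 3 gives $|R_\alpha\sigma_\delta^0|_\alpha\lesssim\delta^{1/2}N$. Altogether, for every $\alpha\ge1$,
$$\operatorname{dist}_\alpha(R_\alpha\sigma(F))\lesssim\delta^{1/2}N.$$
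By (6) and (11), the distance in $V$ from $S^1F$ to $V_h$ is $\lesssim h^{1/2+s}\|f\|_H+h^{1/2}\|\varphi\|_Q\le\delta^{1/2}N$.

Now $SF=S^1F-R^1\sigma(F)$, and $\Pi_h$ is a stable projection which maps $V_0$ into $V_{0h}$. Hence $e_h(F)\le\|SF-\Pi_hSF\|_V\lesssim\delta^{1/2}N$. Finally, (5) gives $e_{h\alpha}(F)\le e_h(F)+\operatorname{dist}_\alpha(R_\alpha\sigma(F))$.

(ii) For $v\in V_h$, take $\tilde v$ from Lemma 4(ii), or $\tilde v=v$ if $h=0$. Then
$$\langle\sigma_h(F),v\rangle-(W,v)_{\Gamma_1}=(\sigma^*(F),v)_{\Gamma_1}+\langle\sigma^0_\delta(F),\tilde v\rangle+a(SF-S_hF,\tilde v).$$
We have $\|\nabla\tilde v\|_H\lesssim(\alpha\delta)^{-1/2}|v|_\alpha$. By (i) and Lemmas 2 and 3, the right-hand side is therefore $\lesssim\alpha^{-1/2}(N+\|f\|_H)|v|_\alpha$ in absolute value.

It remains to estimate $A=\alpha^{1/2}\sup_{v\in V_h}(W,v)_{\Gamma_1}/|v|_\alpha$. Put $w=\|W\|_{\Gamma_1}$. Clearly $A\le w$. Take $v=\Pi_hW$, or $v=W$ if $h=0$. By (11) and Lemma 3,
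$$\|v-W\|_{\Gamma_1}\le CN,\qquad\|\nabla v\|_H\le C\delta^{-1/2}N\le C\alpha^{1/2}N.$$
With a larger $C$, this gives $A\ge w(w-CN)/(w+CN)\ge w-2CN$ if $w>CN$. Otherwise $w-A\le CN$ trivially. □

Suppose now that $\omega\ge\pi$. To each seminorm $E$ we attach two numbers $\varepsilon\le\varepsilon'$:

| | $E=e_h$ or $e_{h\alpha}$ | $E=\rho_{h\alpha}$, $h\ge0$ |
|---|---|---|
| $\omega>\pi$ | $\varepsilon=\varepsilon'=h^\mu$ | $\varepsilon=\varepsilon'=\alpha^{-1/2}\delta^{\mu-1/2}$ |
| $\omega=\pi$ | $\varepsilon=h^{1/2}$, $\ \varepsilon'=h^{1/2}L(h)^{1/2}$ | $\varepsilon=\alpha^{-1/2}L(\delta)^{1/2}$, $\ \varepsilon'=\alpha^{-1/2}L(\delta)$ |

The product $\varepsilon\varepsilon'$ is $\Theta(h)$ in the first column and $\Psi(h,\alpha)$ in the second. Limits are understood as $h\to0$ in the first column and as $\delta\to0$ in the second.

If $\omega>\pi$, the coefficients $c_k(F;t)=c_k(F)$, $k\in I_0$, are constants. We then put
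$$c(F)=(c_k(F))_{k\in I_0},\qquad F^\flat=F-\sum_{k\in I_0}c_k(F)Z_k.$$

**Lemma 7.** *(i) $E(F)\lesssim\varepsilon\|F\|_{X_4}$ and $E(F)\lesssim\varepsilon'\|F\|_X$.*

*(ii) If $\omega>\pi$, then $E(F^\flat)\le o(\varepsilon)\|F\|_X$. If also $I=I_0$, then $e_h(F^\flat)+\rho_{h\alpha}(F^\flat)\lesssim\delta^{1/2}\|F\|_X$.*

*(iii) Let $Z=\sum_{k\in I_0}\xi_kZ_k$ with $\xi_k\in\mathbb R$. Then $e_h(Z)\asymp h^\mu|\xi|$ for small $h$. If $\omega>\pi$, then $\rho_{h\alpha}(Z)\asymp\alpha^{-1/2}\delta^{\mu-1/2}|\xi|$ for small $\delta$ and $h\ge0$.*

**Proof.** A junction with $\mu_k<1/2$ contributes $\lesssim\delta^{\mu_k-1/2}|c_k(F)|\lesssim\delta^{\mu_k-1/2}\|F\|_X$ both to $N_\delta$ and to $\|W_\delta\|_{\Gamma_1}$. At a junction with $\mu_k=1/2$, (9) gives $|c_k(F;t)|\lesssim\|F\|_{X_4}$ and $|c_k(F;t)|\lesssim L(t)^{1/2}\|F\|_X$. Its contributions to $N_\delta$ and $\|W_\delta\|_{\Gamma_1}$ are thus bounded by
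$$\|F\|_{X_4}\ \text{ and }\ L(\delta)^{1/2}\|F\|_{X_4},\qquad\text{and also by}\qquad L(\delta)^{1/2}\|F\|_X\ \text{ and }\ L(\delta)\|F\|_X.$$
Lemma 6, with $\delta=h$ in its first part, now gives (i). It also gives (ii), because $c_k(F^\flat)=0$ for $k\in I_0$.

In (iii) only the lower bounds remain. We may assume $\max_l|\xi_l|=\xi_k=1$. A triangle with vertex $x_k$ contains a sector with that vertex, radius $\gtrsim h$ and aperture $\gtrsim1$. There $|\nabla SZ|=\mu t^{\mu-1}$, while $|\nabla S_hZ|$ is constant. By scaling, $e_h(Z)\gtrsim h^\mu$.

Next let $\varrho=A\delta\le t_0/2$ with $A\ge2$. Let $v$ be the nodal interpolant of $(1-t/\varrho)_+$ at $x_k$, or this function itself if $h=0$. Then $v\ge0$, $\|\nabla v\|_H\lesssim1$, and $v\ge1/2$ on the side $\theta=0$ for $t\le\varrho/2$. Hence
$$\langle\sigma_h(Z),v\rangle=\mu\int t^{\mu-1}v\,dt+a(SZ-S_hZ,v)\ge\tfrac12(A\delta/2)^\mu-Ch^\mu,$$
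with $C$ independent of $A$. Fix $A$ so large that the right-hand side is at least $\delta^\mu$. Since $|v|_\alpha^2\lesssim1+\alpha\varrho\lesssim\alpha\delta$, formulas (5) and (12) give the claim. □

## IV. Uniform Convergence of the Discrete Problems in Any Dimension

Here $n\ge2$ and the meshes are only shape-regular, unless stated otherwise. We put
$$\eta(h)=e_h(F_*)+e_h(G_*),\qquad\rho(\alpha)=\rho_\alpha(F_*)+\rho_\alpha(G_*).$$
By (11) and density, $\eta(h)\to0$ as $h\to0$. By Lemma 1, $\rho(\alpha)\to0$ as $\alpha\to\infty$.

**Theorem 8.** *Let $M>0$.*

*(i) For all $h\le1$ and $\alpha\ge1$,*
$$d(P_h,P)\lesssim\eta(h),\qquad d(P_\alpha,P)\lesssim\rho(\alpha),\qquad d(P_{h\alpha},P)\lesssim\eta(h)+\rho(\alpha),\tag{19}$$
$$d(P_{h\alpha},P_\alpha)\lesssim\eta(h)+\rho(1/h)+h^{1/2},\tag{20}$$
$$d(P_{h\alpha},P_h)\lesssim(\beta/\alpha)^{1/2}\big(\eta(h)+\rho(\beta)\big).\tag{21}$$

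*(ii) $\sup_{\alpha\ge1}d(P_{h\alpha},P_\alpha)\to0$ as $h\to0$. On quasi-uniform meshes, $\sup_hd(P_{h\alpha},P_h)\to0$ as $\alpha\to\infty$.*

*(iii) If $u,p\in H^r(\Omega)$ with $1<r<3/2$, then*
$$d(P_{h\alpha},P)\lesssim h^{r-1}+\alpha^{1-r},\qquad\sup_{\alpha\ge1}d(P_{h\alpha},P_\alpha)\lesssim h^{r-1}.$$
*On quasi-uniform meshes we also have $d(P_{h\alpha},P_h)\lesssim\alpha^{-1/2}\delta^{r-3/2}\le\alpha^{1-r}$.*

**Proof.** (i) The first two estimates are Lemma 5 with $j=P$. They show that $(F_h,G_h)$ is within $C\eta(h)$ of $(F_*,G_*)$ in $X\times X$, and that $(F_\alpha,G_\alpha)$ is within $C\rho(\alpha)$ of it. By Lemma 5 and Lemma 4(i),
$$d(P_{h\alpha},P_\alpha)\lesssim e_{h\alpha}(F_\alpha)+e_{h\alpha}(G_\alpha)\lesssim e_{h\alpha}(F_*)+e_{h\alpha}(G_*)+\rho(\alpha)\lesssim\eta(h)+\rho(\alpha).$$
This completes (19), and proves (20) for $\alpha\ge1/h$.

For $\alpha\le1/h$, note that $\rho_\alpha(F_\alpha)+\rho_\alpha(G_\alpha)\lesssim\rho(\alpha)$. Lemma 4(iii) and Lemma 1(i) then give
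$$e_{h\alpha}(F_\alpha)+e_{h\alpha}(G_\alpha)\lesssim h^{1/2}+(\alpha h)^{1/2}\rho(\alpha)\le h^{1/2}+\rho(1/h).$$
Finally, by Lemma 5, Lemma 4(ii) and (14),
$$d(P_{h\alpha},P_h)\lesssim(\beta/\alpha)^{1/2}\big(\rho_{h\beta}(F_h)+\rho_{h\beta}(G_h)\big)\lesssim(\beta/\alpha)^{1/2}\big(\eta(h)+\rho(\beta)\big).$$

(ii) The first claim follows from (20). For the second, if $h\ge\alpha^{-1/2}$, then (21) is $\lesssim\alpha^{-1/4}$. Otherwise it is $\lesssim\sup_{h'\le\alpha^{-1/2}}\eta(h')+\rho(\alpha^{1/2})$.

(iii) Insert $\eta(h)\lesssim h^{r-1}$ and $\rho(\alpha)\lesssim\alpha^{1-r}$ in (19)–(21). □

**Remark 2.** No regularity of the Robin states is assumed in Theorem 8. The range $\alpha\ge1$ can be replaced by $\alpha\ge\alpha_0>0$, with constants depending on $\alpha_0$. Under the hypotheses of [21], namely $u,p,u_\alpha,p_\alpha\in H^r(\Omega)$ with $1<r\le2$, Lemma 5 and (11) give the $O(h^{r-1})$ estimates of that paper for each fixed $\alpha$ and every $M>0$.

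## V. Exact Orders on the Four Sides of the Diagram

From now on $n=2$, $\omega\ge\pi$ and the meshes are quasi-uniform.

**Theorem 9.** *Let $M>0$.*

*(i) For $\alpha\ge1$ and $h\ge0$, we have $\|q_{h\alpha}-q_h\|_Q\lesssim\Psi(h,\alpha)$. For $\alpha\ge1$ and $h>0$, we have $\|q_h-q\|_Q+\|q_{h\alpha}-q_\alpha\|_Q\lesssim\Theta(h)$.*

*(ii) If (10) holds, there is $\delta_0>0$ such that, for $h\le\delta_0$ and $\alpha\ge1/\delta_0$,*
$$\|q_{h\alpha}-q_h\|_Q\asymp\Psi(h,\alpha),\qquad\|q_\alpha-q\|_Q\asymp\Psi(0,\alpha),$$
$$\|q_h-q\|_Q\asymp\sup_{\alpha'\ge1}\|q_{h\alpha'}-q_{\alpha'}\|_Q\asymp\Theta(h).$$

**Proof.** *Step 1: upper bounds.* The data $F_j,G_j$ are bounded in $X_4$. By (13) and Lemma 7(i), $|\mathcal R(\varphi)|\lesssim\varepsilon\varepsilon'\|\varphi\|_Q$ on each side. Lemma 5 gives (i).

By Theorem 8, $q_{h\alpha}-q_\alpha\to q_h-q$ as $\alpha\to\infty$. So it suffices to prove the lower bounds for the pairs $(i,j)=(P_h,P)$ and $(i,j)=(P_{h\alpha},P_h)$, the latter with $h\ge0$. For the first pair we read $\delta=h$. In both cases $G_j\to G_*$ in $X_4$ as $\delta\to0$.

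*Step 2: lower bounds for $\omega>\pi$.* Let $D=S_i-S_j$. By (13) and Lemma 7(iii), the matrix $\mathbf m=(\langle Z_k,DZ_l\rangle)_{k,l\in I_0}$ is symmetric and definite, with eigenvalues of modulus $\asymp\varepsilon^2$. By Lemma 7(i) and (ii),
$$\langle F',DF\rangle=c(F')\cdot\mathbf m\,c(F)+o(\varepsilon^2)\|F\|_X\|F'\|_X.$$
For a small $\tau>0$, define a test function by
$$\varphi_k(t)=\frac\pi2\,\kappa_k\,\tau^{-1}t^\mu\,\mathbf 1_{(0,\tau)}(t),\qquad k\in I_0,\tag{22}$$
and $\varphi=0$ elsewhere. Then $\|B_i\varphi\|_H\lesssim\|\varphi\|_{L^{5/4}}\lesssim\tau^{\mu-1/5}$. By Lemma 2,
$$c(0,\varphi)=\kappa+O(\tau^{\mu-1/5}),\qquad c(B_i\varphi,0)=O(\tau^{\mu-1/5}).\tag{23}$$
Also $c(G_j)\to\kappa$, and $c(F_j)$ is bounded. Hence, for fixed $\tau$,
$$|\mathcal R(\varphi)|\ge\varepsilon^2\big(C^{-1}|\kappa|^2-C\tau^{\mu-1/5}-o(1)\big),$$
with $C$ independent of $\tau$. Since $\mu>1/5$, we may fix $\tau$ small and then let $\delta\to0$. Lemma 5 gives $\|q_i-q_j\|_Q\gtrsim\varepsilon^2$.

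*Step 3: a test function for $\omega=\pi$.* Here $I=I_0$. Let $\ell=\log(1/\delta)$, with $\delta^{1/2}\le t_0$. Fix a smooth function $\zeta$ on $[0,1]$ such that
$$\zeta=0\ \text{ on }[0,1/2],\qquad\int_0^1\zeta=1,\qquad\zeta(1)=-1.$$
Put $x(t)=\log(1/t)/\ell$ and $F_\zeta=(0,\varphi)$, where
$$\varphi_k(t)=\frac\pi2\,\kappa_k\,\ell^{-1/2}t^{-1/2}\zeta'(x(t))\quad\text{for }\delta<t<\delta^{1/2},\ k\in I,$$
and $\varphi=0$ elsewhere. Then $\|\varphi\|_Q\lesssim1$, and (9) gives
$$c_k(F_\zeta;t)=\kappa_k\ell^{1/2}\zeta(x(t))+O(1),\qquad\delta\le t\le1.\tag{24}$$
We claim that
$$\langle F_\zeta,(S_{h\alpha}-S_h)G_*\rangle=\alpha^{-1}\Big(\tfrac14|\kappa|^2\ell^{3/2}+O(\ell)\Big),\tag{25}$$
and that, when $\delta=h$,
$$\langle F_\zeta,(S_h-S)G_*\rangle=\ell^{1/2}e_h(Z)^2+O(h),\qquad Z=\sum_{k\in I}\kappa_kZ_k.\tag{26}$$

To prove (25), let $F^\pm=\ell^{-1}F_\zeta\pm\ell^{-1/2}G_*$. For these data the right-hand side of (17) is $O(\ell^{-1/2})$, and $\|W_\delta(F^\pm)\|_{\Gamma_1}\lesssim1$. Hence $\alpha\rho_{h\alpha}(F^\pm)^2=\|W_\delta(F^\pm)\|_{\Gamma_1}^2+O(\ell^{-1/2})$. Polarization gives
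$$\alpha\langle F_\zeta,(S_{h\alpha}-S_h)G_*\rangle=(W_\delta(F_\zeta),W_\delta(G_*))_{\Gamma_1}+O(\ell).$$
The regions $t<\delta$ and $t>t_0$ contribute $O(\ell^{1/2})$ to the inner product. By (24), the remaining part is
$$\frac14\sum_{k\in I}\kappa_k\int_\delta^{t_0}c_k(F_\zeta;t)\frac{dt}t=\frac14|\kappa|^2\ell^{3/2}\int_0^1\zeta+O(\ell).$$
This proves (25).

To prove (26), let $F'=F_\zeta+\ell^{1/2}Z$. By (24) and $\zeta(1)=-1$, we have $N_h(F')\lesssim1+h^s\ell^{1/2}\lesssim1$. Also $N_h(G_*-Z)\lesssim h^s$. Lemma 6(i) gives $e_h(F')\lesssim h^{1/2}$ and $e_h(G_*-Z)\lesssim h^{1/2+s}$. Therefore, by (13),
$$\langle F_\zeta,(S_h-S)G_*\rangle=\ell^{1/2}\langle Z,(S-S_h)G_*\rangle+O(h)=\ell^{1/2}\big(e_h(Z)^2+O(h^{1+s})\big)+O(h).$$

*Step 4: lower bounds for $\omega=\pi$.* The second term of $\mathcal R(\varphi)$ pairs two data which are bounded in $X_4$. It is therefore $O(\varepsilon^2)=o(\varepsilon\varepsilon')$. Replacing $G_j$ by $G_*$ in the first term also costs $o(\varepsilon\varepsilon')$. By (25), (26) and Lemma 7(iii), $\mathcal R(\varphi)\gtrsim\varepsilon\varepsilon'$ for both pairs when $\delta$ is small. Lemma 5 concludes the proof. □

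**Remark 3.** If $\omega<\pi$, or if there is no junction, then $I$ is empty. Lemma 6 and Step 1 then give $\|q_{h\alpha}-q_h\|_Q\lesssim1/\alpha$ and $\|q_{h\alpha}-q_\alpha\|_Q\lesssim h$, uniformly in the other parameter. We do not claim that these orders are exact.

## VI. Exact Order on the Diagonal

Theorem 9 always gives $\|q_{h\alpha}-q\|_Q\lesssim\Theta(h)+\Psi(h,\alpha)$. However,
$$S_{h\alpha}-S=(S_{h\alpha}-S_h)-(S-S_h)\tag{27}$$
is the difference of two nonnegative forms, so the two errors may cancel. Whether they do depends on the angle.

### VI.1 Flat junctions

**Theorem 10.** *Let $\omega=\pi$ and assume (10). For all sufficiently small $h$ and $1/\alpha$,*
$$\|q_{h\alpha}-q\|_Q\asymp\Theta(h)+\Psi(h,\alpha)\asymp h|\log h|^{1/2}+\alpha^{-1}(\log\alpha)^{3/2}.$$

**Proof.** If $\alpha\le1/h$, then $\Theta(h)\le\Theta(1/\alpha)=o(\Psi(h,\alpha))$. The lower bound follows from Theorem 9 and the triangle inequality.

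If $\alpha\ge1/h$, then $\delta=h$. Apply Lemma 5 with $(i,j)=(P_{h\alpha},P)$ and the test function of Step 3. The leading terms of (25) and (26) have the same sign, and the second term of $\mathcal R(\varphi)$ is $O(\ell/\alpha+h)$. Hence $\mathcal R(\varphi)\gtrsim\alpha^{-1}\ell^{3/2}+h\ell^{1/2}$.

For the last equivalence, note that $L(\delta)\asymp\log\alpha$ if $\alpha\le h^{-2}$. If $\alpha>h^{-2}$, both terms containing $\alpha$ are $O(h)$. □

### VI.2 A re-entrant junction

**Theorem 11.** *Let $\omega>\pi$ be attained at only one junction $x_1$.*

*(i) For small $h$, the equation*
$$-(\Delta Y_1,S_{h\alpha}Z_1)_H=a(Y_1,Y_1)\tag{28}$$
*has a unique solution $\alpha=\alpha_h\ge1$. It does not depend on $g,z_d,b,M$. It satisfies $\alpha_h\asymp1/h$ and $\|q_{h\alpha_h}-q\|_Q=o(h^{2\mu})$.*

*(ii) If all the other junctions have angles less than $\pi$, then, for small $h$ and $1/\alpha$,*
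$$\|q_{h\alpha}-q\|_Q\lesssim\Big|\frac1\alpha-\frac1{\alpha_h}\Big|\,\delta^{2\mu-1}+h^{\mu+1/2}.\tag{29}$$
*If (10) also holds, the two members of (29) are equivalent, and*
$$\|q_{h\alpha_h}-q\|_Q\asymp\inf_{v\in V_h}\|v-q\|_Q\asymp h^{\mu+1/2}.$$

**Proof.** *Step 1: the energy defect.* Put $x=1/\alpha$, $\phi(x)=\rho_{h\alpha}(Z_1)^2$ and
$$m=\langle Z_1,(S_{h\alpha}-S)Z_1\rangle=\phi(x)-e_h(Z_1)^2.$$
Equation (28) says that $m=0$.

The $a$-orthogonal complement of $V_{0h}$ in $V_h$ has a basis $v_l$, orthonormal in $L^2(\Gamma_1)$, with $a(v_l,v_{l'})=0$ for $l\neq l'$. Put $\Lambda_l=a(v_l,v_l)\ge0$. By (12),
$$\phi(x)=\sum_l\langle\sigma_h(Z_1),v_l\rangle^2\frac{x}{1+x\Lambda_l}.$$
By Lemma 7(iii), $\phi(x)\asymp x\,\delta^{2\mu-1}$ for small $\delta=\max(h,x)$, and $e_h(Z_1)^2\asymp h^{2\mu}$. In particular $\phi$ is strictly increasing and concave, with $\phi(0)=0$.

For a large constant $A$ and small $h$, we get $\phi(h/A)<e_h(Z_1)^2<\phi(Ah)$. So $m$ has a unique zero $x_h=1/\alpha_h$, and $x_h\asymp h$. By concavity, for large $A$ and small $\delta$,
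$$\phi'(x)\ge\frac{\phi(A\delta)-\phi(\delta)}{(A-1)\delta}\gtrsim\delta^{2\mu-1},\qquad\phi'(x)\le\frac{\phi(x)}x\lesssim\delta^{2\mu-1}.$$
It follows that
$$|m|\asymp|x-x_h|\,\delta^{2\mu-1}.\tag{30}$$
Indeed, if $x\le2x_h$, then $\delta\asymp h$ and $\phi'\asymp h^{2\mu-1}$ between $x$ and $x_h$. If $x\ge2x_h$, use $(x-x_h)\phi'(x)\le m\le\phi(x)$.

*Step 2: upper bounds.* Write $F=c_1(F)Z_1+F^\flat$, and likewise for $F'$. Apply (13) to both terms of (27). By Lemma 7,
$$\langle F',(S_{h\alpha}-S)F\rangle=m\,c_1(F')c_1(F)+o(\delta^{2\mu})\|F\|_X\|F'\|_X.\tag{31}$$
Under the hypothesis of (ii) we have $I=I_0$, and the factor $o(\delta^{2\mu})$ is $O(\delta^{\mu+1/2})$. Lemma 5 now gives (i), and in case (ii) it gives
$$\|q_{h\alpha}-q\|_Q\lesssim|m|+\delta^{\mu+1/2}.$$
If $x\le2x_h$, then $\delta^{\mu+1/2}\asymp h^{\mu+1/2}$. If $x\ge2x_h$, then $|m|\asymp\delta^{2\mu}$ by (30), so $\delta^{\mu+1/2}=o(|m|)$. This proves (29).

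*Step 3: lower bounds.* Assume (10), and use the test function (22) with $\tau$ small and fixed. By (23), (31) and Lemma 5,
$$|m|\lesssim\|q_{h\alpha}-q\|_Q+\delta^{\mu+1/2}.\tag{32}$$
Consider the mesh edge of $\Gamma_2$ with endpoint $x_1$. There, by (7) and (16), $Mq=\kappa_1t^\mu+w$, where $w$ belongs to $H^1$ on a fixed segment of $\Gamma_2$. On this edge, the $L^2$ distance of $t^\mu$ from the affine functions is $\asymp h^{\mu+1/2}$, by scaling. The distance of $w$ from them is $O(h)=o(h^{\mu+1/2})$. Since $q_{h\alpha}$ is the trace of an element of $V_h$,
$$\|q_{h\alpha}-q\|_Q\ge\inf_{v\in V_h}\|v-q\|_Q\gtrsim h^{\mu+1/2}.$$
Combine this with (30), (32) and the two cases at the end of Step 2. We obtain the reverse of (29), and the last assertion follows by taking $\alpha=\alpha_h$. □

**Remark 4.** Let $\Omega$ be an L-shaped domain, let $\Gamma_1$ be one of the two sides at the re-entrant corner, and assume (10). Then $\mu=1/3$, and
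$$\|q_h-q\|_Q\asymp h^{2/3},\qquad\|q_{\alpha_h}-q\|_Q\asymp h^{2/3},\qquad\|q_{h\alpha_h}-q\|_Q\asymp h^{5/6}.$$
No symmetry or grading of the meshes is required.

## VII. Convergence of the Optimal Costs

In any dimension, (3) gives $|J_i(q_i)-J_j(q_j)|\lesssim d(i,j)$. So the estimates of Theorem 8 hold for the optimal costs. In the plane they can be improved.

**Corollary 12.** *Let $n=2$, $\omega\ge\pi$, and let the meshes be quasi-uniform. For all $M>0$ and $\alpha\ge1$,*
$$|J_h(q_h)-J(q)|+|J_{h\alpha}(q_{h\alpha})-J_\alpha(q_\alpha)|\lesssim h^{2\mu}.$$
*For $h\ge0$, the difference $|J_{h\alpha}(q_{h\alpha})-J_h(q_h)|$ is $\lesssim\alpha^{-1}L(\delta)$ if $\omega=\pi$, and $\lesssim\alpha^{-1}\delta^{2\mu-1}$ if $\omega>\pi$.*

**Proof.** On each side,
$$J_i(q_i)-J_j(q_j)\le J_i(q_j)-J_j(q_j)\lesssim\|(S_i-S_j)F_j\|_H.$$
Test the last norm with data $(f,0)$. By (13) and Lemma 7(i), it is $\lesssim\varepsilon^2$. Now exchange $i$ and $j$. □

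## Conclusions

For every control cost and in every dimension, the limit $h\to0$ in the commutative diagram is uniform in $\alpha\ge1$. On quasi-uniform meshes the limit $\alpha\to\infty$ is uniform in $h$.

For polygons with a junction of angle at least $\pi$, quasi-uniform meshes and data satisfying (10), we have found the exact orders for the optimal controls on the four sides, the side $(P_{h\alpha})\to(P_\alpha)$ being taken in the worst case over $\alpha$. When the largest junction angle is $\pi$, the two errors add up on the diagonal. When one junction is re-entrant and the others are convex, they cancel at $\alpha_h\asymp1/h$, and the discrete control then has the order of the best approximation. Exact orders for $n\ge3$, for $\omega<\pi$, and on the diagonal when $\omega>\pi$ and a second junction has angle at least $\pi$, are not determined here.
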